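# On the Convergence Rate of Gaussian Belief Propagation with Large Nodes on a Planar Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian belief propagation (GaBP) can be run on clusters of variables, which gives the algorithm known as GaBP-m. Clustering has been observed to reduce the number of iterations and to improve the approximate variances. We determine, with sharp constants, how these gains depend on the size and arrangement of the clusters for the thin-membrane model on a planar grid. Suppose that the correlation length is $\xi$, the clusters are $L\times L$ squares and $\ell=\min(L,\xi)$ is large. We prove that the number of iterations needed per factor $e$ of error reduction is asymptotic to
$$\max\Big\{\frac{4}{\pi^2}\log\ell,\ \frac{8}{\pi}\,\frac{\xi^2}{L^2}\log\log L\Big\}.$$
Preconditioned walk-summability cannot certify less than $4\xi^2/L$, whichever preconditioner is used. We obtain the corresponding formula for every periodic layout of rectangles, and deduce that either aligned squares or staggered bricks are asymptotically optimal. We also show that the variance reported at the corner of a cluster is asymptotic to $\frac1\pi\log\log\ell$, while the exact variance is at least $\frac1{2\pi}\log\xi-O(1)$. These laws come from the winding of a random walk around the points where clusters meet.

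**Keywords:** belief propagation, Gaussian distributions, clustering, convergence rate, winding of random walks

## 1. Introduction

Let $\mathbf X$ be a Gaussian random vector with precision matrix $\mathbf S$ and potential vector $\boldsymbol b$, and let its components be divided into clusters. Belief propagation between the clusters gives the GaBP-m algorithm of Kamper et al. (2019). Clusters of size one give GaBP. We ask how the speed and accuracy of GaBP-m scale as the clusters are enlarged.

Weiss and Freeman (2001) analyzed GaBP through computation trees and proved that its converged means are exact. Malioutov et al. (2006) proved convergence for walk-summable precision matrices, and Zhang and Fu (2019) studied the rate of convergence under this condition. Kamper et al. (2019) extended the computation tree analysis to clusters. They bounded the convergence factor by a spectral radius computed after a block-diagonal change of variables. In their simulations, clustering reduced both the iteration count and the error in the univariate marginals. Watanabe (2026) studied the fixed points of the block covariance equations under a weaker condition. To our knowledge, the dependence of the rate on the cluster size has not been determined.

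We study this dependence for the thin-membrane model, whose precision matrix is a grid Laplacian plus a multiple of the identity. Fanaskov (2019) applied GaBP and a region-based variant to elliptic systems of this kind. Here the precision messages of GaBP-m resemble the transmission conditions of Nataf et al. (1994), which give finite termination when the subdomains are strips. Points where three or more subdomains meet are a known difficulty for such methods (Claeys and Parolin, 2020). We call these points junctions, and we show that they govern the behavior of GaBP-m.

Our contributions are:

1. A sharp formula for the convergence rate of the means, valid for every periodic rectangular layout and uniformly in the ratio of cluster size to correlation length (Theorem 1).
2. A sharp formula for the converged variance next to a junction (Theorem 2).
3. The resulting comparisons with GaBP, with the bound from preconditioned walk-summability, and between layouts (Section 5).

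The proofs use ideas from the theory of planar winding. The winding angle has a Cauchy limit for Brownian motion (Spitzer, 1958) and a hyperbolic secant limit for random walks (Bélisle, 1989). Budd (2020) found the exact law of the winding around one point at a geometric time. Its exponential tail is the single-junction counterpart of our $\log\ell$ term. Schapiro and Young (2011) showed that the expected integral of the absolute winding number of an $n$-step walk has order $n\log\log n$. Our iterated logarithm has the same origin, namely the mean of a truncated Cauchy law.

GaBP-m depends on the reduced homotopy word of the walk among infinitely many junctions, which winding numbers do not determine. Such words occur in the work of Lyons and McKean (1984), and as primitive paths of polymers in that of Helfand and Pearson (1983). We need both the growth rate of the word length and its exponential moments, and we prove the required estimates directly.

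## 2. Preliminaries

This section fixes the model and the clusters, and recalls the facts about GaBP-m that we use.

### 2.1. The Thin-membrane Model

Let $V=(\mathbb Z+\frac12)^2$, viewed as a subset of $\mathbb C$, with nearest neighbors joined by edges. We call its points sites and write
$$\Delta f(x)=\sum_{y\sim x}\big(f(y)-f(x)\big).$$
The variables are indexed by the $k=N^2$ sites of the torus $V/N\mathbb Z^2$, and
$$\mathbf S=\varepsilon\mathbf I_k-\Delta,\qquad \varepsilon>0.$$
The correlation length is $\xi=\varepsilon^{-1/2}$. The exact mean is $\boldsymbol\mu=\mathbf S^{-1}\boldsymbol b$.

### 2.2. Layouts

**Definition 1 (Layout)** *A layout is a locally finite tiling of the plane by closed axis-parallel rectangles with rational vertices, invariant under $M\mathbb Z^2$ for some positive integer $M$. An interface is an intersection of two tiles that has positive length. A junction is a point lying in three or four tiles, and this number is its degree.*

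Two numbers describe a layout for our purposes. We let $m\in\{3,4\}$ be the largest degree of a junction, and $q$ the sum of the junction degrees per unit area. Every interface joins two junctions, so $q$ is also twice the number of interfaces per unit area.

Aligned unit squares have $(m,q)=(4,4)$. Shifting every second row by $\frac12$ gives the brick layout, with $(m,q)=(3,6)$.

We dilate the layout by an integer $L$ for which all vertices become integer points. We take $N\geq3ML$ to be a multiple of $ML$. The clusters are the sets of sites in the dilated tiles, taken modulo $N$. A tile and its neighbors remain distinct on the torus, and every cluster has at least four neighbors.

### 2.3. GaBP-m and Computation Trees

We use synchronous GaBP-m with zero initial messages (Kamper et al., 2019, Algorithm 1). The computation tree of cluster $i$ is the tree of non-backtracking paths from $i$ in the graph of clusters. Each node carries a copy of a cluster, together with the corresponding blocks of $\mathbf S$ and $\boldsymbol b$. Let $\mathbf T_n$ and $\mathbf t_n$ be the precision matrix and potential vector of its first $n$ layers.

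The only property of the algorithm that we need is the following (Kamper et al., 2019, Equations (10) and (11)). At iteration $n-1$, the posterior mean and covariance of cluster $i$ are the root blocks of
$$\mathbf T_n^{-1}\mathbf t_n\qquad\text{and}\qquad\mathbf T_n^{-1}.\tag{1}$$

**Definition 2 (Worst-case error)** *If $\boldsymbol\mu^{(n-1)}$ collects the posterior means at iteration $n-1$, we set*
$$\mathrm{Err}_n=\max_{\boldsymbol b\neq\mathbf 0}\frac{\|\boldsymbol\mu^{(n-1)}-\boldsymbol\mu\|_\infty}{\|\boldsymbol\mu\|_\infty}.$$

We write $\hat v(x)$ for the limit of the posterior variance of the variable at site $x$.

### 2.4. Conventions

The layout is fixed. Choose $r_0\in(0,\frac14)$ such that, before dilation, the discs of radius $3r_0$ about the junctions are disjoint and each meets only the tiles containing its center. Put
$$\ell=\min(L,\xi),\qquad R=r_0\ell,\qquad W=\log R.$$
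All limits are taken as $\ell\to\infty$, with no relation assumed between $L$ and $\xi$. The positive constants $c$ and $C$ may change from line to line. They depend only on the layout and on the accuracy parameters $\delta$ and $\eta$ introduced below.

## 3. GaBP-m as a Random Walk on a Computation Tree

In this section we express the output of GaBP-m in terms of a random walk. We then state two estimates:

1. An estimate for the winding of the walk during one visit to a junction.
2. An estimate for the long-run speed of the walk through the layers of the computation tree.

### 3.1. The Unwrapped Grid

**Definition 3 (Unwrapped grid)** *Replace each node of the infinite computation tree by a copy of its tile, and glue adjacent copies along their interface. The copies of the sites and edges form a graph $\mathbb U$, which we call the unwrapped grid.*

The tree is the universal cover of the adjacency graph of the planar tiles. Hence $\mathbb U$ is a covering graph of $V$, and it depends neither on the root nor on $N$. For $f:\mathbb U\to\mathbb R$, define
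$$\mathcal E(f)=\sum_{\text{edges }xy}\big(f(x)-f(y)\big)^2,\qquad \mathcal E_\varepsilon(f)=\mathcal E(f)+\varepsilon\sum_xf(x)^2.$$

Let $Y_t$ be the continuous-time random walk on $\mathbb U$ with generator $\Delta$. We use the same symbol for its projection to $V$. Let $\sigma_n$ be the first time at which the node containing $Y_t$ is at tree distance $n$ from the node containing $Y_0$.

**Lemma 1** *We have*
$$\mathrm{Err}_n=\max_x\mathbb E_xe^{-\varepsilon\sigma_n},\qquad \hat v(x)=\sup_f\frac{f(x)^2}{\mathcal E_\varepsilon(f)},\tag{2}$$
*where the supremum is over non-zero finitely supported functions on $\mathbb U$. Moreover, $\gamma=-\lim_n n^{-1}\log\mathrm{Err}_n$ exists, and $\mathrm{Err}_n\geq e^{-\gamma n}$ for every $n$.*

**Proof** The matrix $\mathbf T_n$ represents $\varepsilon-\Delta$ on the first $n$ layers, with zero values outside. The lift of $\boldsymbol\mu$ satisfies the same equations as $\mathbf T_n^{-1}\mathbf t_n$, but with its own values outside. Optional stopping applied to their difference gives, for $x$ in the root,
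$$\mu(x)-\mu^{(n-1)}(x)=\mathbb E_x\big[e^{-\varepsilon\sigma_n}\mu(Y_{\sigma_n})\big].$$
The worst case is a constant $\boldsymbol\mu$, which proves the first formula.

The entry $(\mathbf T_n^{-1})_{xx}$ is the maximum of $f(x)^2/\mathcal E_\varepsilon(f)$ over functions supported in the first $n$ layers. This proves the second formula.

To reach distance $n+n'$, the walk must reach distance $n$ and then move a further distance of at least $n'$. The strong Markov property gives $\mathrm{Err}_{n+n'}\leq\mathrm{Err}_n\mathrm{Err}_{n'}$, and Fekete's lemma completes the proof. ∎

### 3.2. Winding around a Junction

The tiles at a junction of degree $m'$ form a cycle of length $m'$. This cycle lifts to doubly infinite paths in the computation tree, and one turn around the junction advances $m'$ nodes along such a path.

Suppose that the walk stays within distance $2R$ of the junction and winds through the angle $\theta$. The tree distance $D$ between its first and last nodes then satisfies
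$$\Big|D-\frac{m'}{2\pi}|\theta|\Big|\leq m'.\tag{3}$$

In the next lemma, $R$ may be any sufficiently large radius and $W=\log R$. The proof is given in Appendix A.

**Lemma 2** *Let $\theta_t$ be the winding angle of the walk around the origin, with $\theta_0=0$. Let $\tau$ be the exit time from $\{|z|<R\}$.*

1. *Fix $\delta\in(0,1)$ and let $0<\beta\leq(1-\delta)\pi/(2W)$. Then $\mathbb E_xe^{\beta|\theta_\tau|}\leq C$ for all $x$. If $R/4\leq|x|\leq R/2$, then*
$$\mathbb E_xe^{\beta|\theta_\tau|}\leq1+\beta\Big(\frac2\pi\log\frac R{|x|}\,\log W+C\Big).$$
2. *Fix $\eta\in(0,\frac14)$, let $\beta=(\frac\pi2+3\eta)/W$, and suppose that $\varepsilon\leq\eta\beta^2/(8R^2)$. For $s>0$, let $\tau_s^*$ be the first time at which $|\theta_t|\geq s$. With $x_0=(\frac12,\frac12)$,*
$$\mathbb E_{x_0}\big[e^{-\varepsilon\tau_s^*};\,\tau_s^*<\tau\big]\geq ce^{-\beta s}.$$

### 3.3. Speed along the Computation Tree

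A later part of the walk can undo the progress made by an earlier part. The following lower bound on the speed takes this cancellation into account. It is proved in Appendix B.

**Lemma 3** *Suppose that $\xi>L$. There are numbers $\nu_L$ and $K_L<\infty$, independent of $n$, such that for all $x$ and $n$,*
$$\mathbb E_x\sigma_n\leq\frac{n+K_L}{\nu_L},\qquad\nu_L\geq\Big(\frac{2q}\pi-o(1)\Big)\frac{\log\log L}{L^2}.$$

## 4. Convergence Rate and Accuracy of GaBP-m

We now state the two main results, first for the means and then for the variances.

### 4.1. Posterior Means

Define
$$H=\max\Big\{\frac m{\pi^2}\log\ell,\ \frac{2q}\pi\,\frac{\xi^2}{L^2}\log\log L\Big\}.\tag{4}$$

**Theorem 1** *Fix a layout and $\delta\in(0,1)$. There are constants $\ell_0$ and $C$ such that, whenever $\min(L,\xi)\geq\ell_0$,*
$$e^{-(1+\delta)n/H}\ \leq\ \mathrm{Err}_n\ \leq\ Ce^{-(1-\delta)n/H}$$
*for all $n\geq1$ and all torus sizes $N$ allowed in Section 2.2. In particular, $\gamma H\to1$.*

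**Proof** The upper bound is proved in Appendix C. For the lower bound, Lemma 1 shows that it suffices to prove $\gamma\leq(1+o(1))/H$.

Place a junction of degree $m$ at the origin. Apply part 2 of Lemma 2 with the radius $\ell^{1-\eta}$ and with $s=2\pi(n+m)/m$. Its hypothesis holds for large $\ell$ because $\varepsilon\leq\ell^{-2}$. By (3), we have $\sigma_n\leq\tau_s^*$ on the event $\tau_s^*<\tau$. Hence $\mathrm{Err}_n\geq ce^{-2\pi\beta n/m}$, and
$$\gamma\leq\frac{\pi(\pi+6\eta)}{(1-\eta)\,m\log\ell}.$$
Since $\eta$ is arbitrary, this accounts for the first term of (4).

If $\xi\leq L$, then $(\xi/L)^2\log\log L\leq\log\log\xi$, so the first term is the maximum. If $\xi>L$, Jensen's inequality and Lemma 3 give $\mathrm{Err}_n\geq\exp(-\varepsilon(n+K_L)/\nu_L)$. Therefore $\gamma\leq\varepsilon/\nu_L$, which accounts for the second term. ∎

The two terms describe two ways in which error from the last layer reaches the root. It can travel along rare paths that circle a single junction, or along typical paths that visit many junctions. Theorem 1 shows that combining these mechanisms changes nothing to first order, even when the two terms are comparable.

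### 4.2. Posterior Variances

The following theorem is proved in Appendix D.

**Theorem 2** *Fix a layout, and let $x$ be one of the four sites nearest to a junction. Then*
$$\hat v(x)=\frac1\pi\log\log\ell+O\big(\sqrt{\log\log\ell}\,\big).$$

The exact variance $(\mathbf S^{-1})_{xx}$ is at least its value on the infinite grid, which is $\frac1{2\pi}\log\xi+O(1)$. At these sites GaBP-m therefore recovers a vanishing fraction of the variance. This remains true when the clusters are arbitrarily large compared with the correlation length.

## 5. Comparisons

We draw three consequences from Theorem 1. By the time constant of a decay $e^{-an}$ we mean $1/a$.

### 5.1. Preconditioned Walk-summability

Let $\boldsymbol\Lambda$ be positive definite and block-diagonal with respect to the clusters. Scale $\boldsymbol\Lambda\mathbf S\boldsymbol\Lambda$ to unit diagonal and write the result as $\mathbf I_k-\tilde{\mathbf R}$. Let $\rho$ be the spectral radius of the entrywise absolute value $|\tilde{\mathbf R}|$. When $\rho<1$, Kamper et al. (2019, Corollary 2) bound the error by a multiple of $\rho^n$.

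**Lemma 4** *For aligned $L\times L$ squares, every such $\boldsymbol\Lambda$ gives $\rho\geq4/(4+\varepsilon L)$.*

**Proof** We may assume that $\rho<1$. Write $\mathbf S=\mathbf D-\mathbf B$, where $\mathbf D$ is the block-diagonal part, and let $t\in(\rho,1]$. The same congruence takes $\mathbf D-\mathbf B/t$ to a matrix $\mathbf I_k-\mathbf R_t$ with $|\mathbf R_t|\leq|\tilde{\mathbf R}|/t$ entrywise. Hence $\mathbf D-\mathbf B/t$ is positive definite. Its quadratic form at the all-ones vector is $k(\varepsilon+4/L-4/(Lt))$, so $t>4/(4+\varepsilon L)$. Now let $t$ decrease to $\rho$. ∎

The time constant certified in this way is thus at least $4\xi^2/L$. At $L=\xi$ this equals $4\xi$, whereas the true time constant is asymptotic to $\frac4{\pi^2}\log\xi$.

### 5.2. GaBP-m vs GaBP

For clusters of size one, the distance from the root increases at rate 3 and decreases at rate 1, except at the root itself. The convergence factor is therefore the smaller root of $u^2-(4+\varepsilon)u+3=0$, and the time constant is asymptotic to $2\xi^2$. Aligned squares divide this time constant by a factor asymptotic to
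$$\min\Big\{\frac{\pi L^2}{4\log\log L},\ \frac{\pi^2\xi^2}{2\log\ell}\Big\}.$$

The gain is nearly proportional to the number of variables in a cluster until $L$ reaches $\xi\sqrt{2\pi\log\log\xi/\log\xi}$. Larger clusters give no further gain to first order.

### 5.3. Squares vs Bricks

**Corollary 1** *For given $L$ and $\xi$, the minimum of $H$ over all layouts with mean tile area one is attained by aligned squares or by bricks.*

**Proof** Let $j_3$ and $j_4$ be the numbers of junctions of degree three and four per unit area. Counting the corners of the tiles gives $2j_3+4j_4=4$, so $q=3j_3+4j_4=4+j_3$. If $m=4$, then $q\geq4$, the value for aligned squares. If $m=3$, then $j_4=0$ and $q=6$, the value for bricks. ∎

When the second term of (4) dominates for both layouts, the time constant for bricks is asymptotically $\frac32$ times that for squares. When the first term dominates for both, the ratio is $\frac34$.

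## 6. Conclusion

We have determined the convergence rate of GaBP-m for large rectangular clusters on a planar thin-membrane model, together with the variance that it reports at a junction. To first order, the layout enters the rate only through the two junction statistics $m$ and $q$. The rate can be far better than preconditioned walk-summability certifies. The variances at junctions, however, improve only doubly logarithmically with the cluster size.

These results count iterations and ignore the cost of each iteration. They are also asymptotic, and since $\log\log L$ grows slowly, lower-order terms will matter at practical sizes. Those terms, and grids of higher dimension, are left for further research.

## Appendix A. Proofs Leading to Lemma 2

We first construct a lattice version of the angle. We then use it to imitate the classical harmonic function $e^{\beta\theta}\cos(\beta\log|z|)$.

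Let $a:\mathbb Z^2\to\mathbb R$ be the potential kernel, normalized so that $\Delta a=\mathbf 1_{\{0\}}$. It satisfies
$$a(z)=\frac1{2\pi}\log|z|+\text{const}+O(|z|^{-2})$$
(Lawler and Limic, 2010, Theorem 4.4.4). The points of $\mathbb Z^2$ are the centers of the faces of $V$. For a directed edge $xy$ with right face $z_r$ and left face $z_l$, put
$$\omega(x,y)=2\pi\big(a(z_r)-a(z_l)\big).$$
The sum over the four edges leaving $x$ telescopes. Together with the expansion of $a$, this gives
$$\sum_{y\sim x}\omega(x,y)=0,\qquad\omega(x,y)=\operatorname{Im}\frac{y-x}x+O(|x|^{-2}).\tag{5}$$

The counterclockwise sum of $\omega$ around a face is $2\pi$ for the face at the origin and zero for every other face. The increments of the true angle have the same sums. The difference is therefore the gradient of a function on $V$. That function has increments $O(|x|^{-2})$, so it is bounded. If $\Theta_t$ denotes the sum of $\omega$ along the walk, then
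$$|\Theta_t-\theta_t|\leq C.\tag{6}$$

Next, let $u(x)=\frac12\log(|x|^2+K^2)$. Its continuous Laplacian is $2K^2/(|x|^2+K^2)^2$. Its fourth derivatives are $O((|x|^2+K^2)^{-2})$, uniformly in $K\geq1$. We can therefore fix an absolute constant $K\geq1$ such that, for all $x\in V$ and $y\sim x$,
$$0<\Delta u(x)\leq C|x|^{-4},\qquad u(y)-u(x)=\operatorname{Re}\frac{y-x}x+O(|x|^{-2}).\tag{7}$$

**Lemma 5** *Fix $\eta\in(0,\frac14)$ and put $\psi_\pm=\cos(\beta u\mp\eta)\pm\eta$. For all sufficiently small $\beta>0$ and all $x\in V$,*
$$\pm\sum_{y\sim x}\Big(e^{\beta\omega(x,y)}\psi_\pm(y)-\psi_\pm(x)\Big)\geq\frac{\eta\beta^2}{4|x|^2}.\tag{8}$$
*The same holds with $-\omega$ in place of $\omega$.*

**Proof** Write $du=u(y)-u(x)$. By (5) and (7), summation over the four neighbors gives
$$\sum\omega^2=\frac2{|x|^2}+O(|x|^{-3}),\quad\sum(du)^2=\frac2{|x|^2}+O(|x|^{-3}),\quad\sum\omega\,du=O(|x|^{-3}).$$
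The function $\phi(s)=\cos(s\mp\eta)\pm\eta$ satisfies $\phi+\phi''=\pm\eta$. Expand to second order in $\beta\omega$ and $\beta\,du$, and use $\sum\omega=0$. For either sign of $\omega$, the left side of (8) is at least
$$\beta\sin(\eta\mp\beta u)\,\Delta u+\eta\beta^2|x|^{-2}-C_1\beta^2|x|^{-3},$$
where $C_1$ is an absolute constant.

At the finitely many sites with $|x|\leq2C_1/\eta$, the first term is at least $c\beta$ for small $\beta$, and (8) follows.

At the remaining sites, the last two terms sum to at least $\eta\beta^2/(2|x|^2)$. If $\beta u\leq\eta$, the first term is non-negative. Otherwise $|x|^2\geq e^{2\eta/\beta}-K^2$, and the first term is at least $-C\beta|x|^{-4}\geq-\eta\beta^2/(4|x|^2)$ for small $\beta$. ∎

### A.1. Proof of Lemma 2

**Proof** We treat the two parts in order.

**Part 1.** Use Lemma 5 with $\eta=\delta/8$ and with $\beta_1=(1-\delta)\pi/(2W)$ in place of $\beta$. For large $R$, we have $\psi_-\geq\sin\delta-\delta/8\geq\delta/2$ on $|x|\leq R+1$. Up to time $\tau$, the process $\cosh(\beta_1\Theta_t)\psi_-(Y_t)$ is then a positive local supermartingale. Hence
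$$\mathbb E_x\cosh(\beta_1\Theta_\tau)\leq\frac{\psi_-(x)}{\min_{R\leq|y|\leq R+1}\psi_-(y)}.$$
The right side is at most $C$ for every $x$ in the disc. With (6), this proves the first assertion.

Now let $R/4\leq|x|\leq R/2$, and put $d=\log(R/|x|)$. The right side is then at most $1+C/W$. Since $(\cosh\beta s-1)/\beta^2$ increases with $\beta$, we obtain, for $\beta\leq\beta_1$,
$$\mathbb E_x\cosh(\beta\Theta_\tau)-1\leq C\beta^2W,\qquad\mathbb E_x\theta_\tau^2\leq CW.\tag{9}$$

To estimate the first moment, let $\tau'$ be the exit time from the annulus $\sqrt R<|z|<R$. In this annulus, $\Delta|z|^{-2}=4|z|^{-4}+O(|z|^{-6})\geq|z|^{-4}$. Dynkin's formula gives
$$\mathbb E_x\int_0^{\tau'}|Y_t|^{-4}\,dt\leq C/R.\tag{10}$$

The functions $\log|z|$ and $(z/R)^\alpha$, with $0<\alpha\leq1$ and the branch continued along the path, are harmonic. Their fourth derivatives, and hence their lattice Laplacians, are $O(|z|^{-4})$ in the annulus, uniformly in $\alpha$. By (10),
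$$\mathbb E_x\log\frac R{|Y_{\tau'}|}=d+O(R^{-1}),\qquad\mathbb E_x\Big[\Big(\frac{|Y_{\tau'}|}R\Big)^\alpha\cos(\alpha\theta_{\tau'})\Big]=e^{-\alpha d}+O(R^{-1}).$$
The first identity shows that an exit through the inner circle has probability at most $C/W$. On the complementary event $\tau'=\tau$, so the second identity gives
$$1-\mathbb E_x\cos(\alpha\theta_\tau)\leq\alpha d+C/W.\tag{11}$$

We now use the identity $|s|=\frac2\pi\int_0^\infty(1-\cos\alpha s)\alpha^{-2}\,d\alpha$. Apply (9) for $\alpha<1/W$, apply (11) for $1/W\leq\alpha\leq1$, and use $1-\cos\leq2$ for $\alpha>1$. The result is
$$\mathbb E_x|\theta_\tau|\leq\frac2\pi d\log W+C.\tag{12}$$
Finally, $e^s\leq1+s+2(\cosh s-1)$. Taking $s=\beta|\Theta_\tau|$ and using (6), (9), (12) and $\beta W\leq C$ proves the second assertion.

**Part 2.** Consider $e^{-\varepsilon t+\beta\Theta_t}\psi_+(Y_t)$, stopped at $\tau\wedge\tau_s^*$. By Lemma 5, the bound $\psi_+\leq2$ and the hypothesis on $\varepsilon$, this is a bounded submartingale. Its initial value is at least $\frac12$.

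At time $\tau$ we have $\beta u\in[\frac\pi2+3\eta,\pi]$, so that $\psi_+\leq\eta-\sin2\eta\leq0$. On the event $\tau_s^*<\tau$, the stopped value is at most $Ce^{\beta s}e^{-\varepsilon\tau_s^*}$ by (6). Optional stopping gives the claim. ∎

## Appendix B. Proofs Leading to Lemma 3

The glued tiles form a surface that covers the plane with the junctions removed. Every face of $V$ that is not centered at a junction lifts to this surface. Split each lifted face along a diagonal, and extend $f:\mathbb U\to\mathbb R$ linearly over the resulting triangles. Each edge of $\mathbb U$ is a leg of at most two triangles, each of area $\frac12$. The extension $\bar f$ therefore satisfies
$$\int|\nabla\bar f|^2\leq\mathcal E(f),\qquad\int\bar f^{\,2}\leq C\sum_xf(x)^2.\tag{13}$$

A connected lift of a punctured disc about a junction will be called a spiral. With the junction at the origin, the coordinate $\zeta=\log z$ maps the part $1\leq|z|\leq R$ of a spiral onto the strip $0\leq\operatorname{Re}\zeta\leq W$. This map preserves Dirichlet integrals. We write $\bar f(\zeta)$ for the extension in this coordinate.

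Each interface $I$ of the surface divides the computation tree into two sides. If $I$ lies along $\operatorname{Im}\zeta=0$, the two halves of the spiral lie on different sides.

**Lemma 6** *The following bounds hold on every spiral.*

1. *If $\xi\leq L$, then $\int_{\mathbb R}\bar f(W+i\theta)^2\,d\theta\leq C\mathcal E_\varepsilon(f)$.*
2. *Let $\xi>L$, and let the interface $I$ lie along $\theta=0$. Suppose that $f$ tends to a constant $\alpha_\pm$ at infinity on the side of $I$ containing $\pm\theta>0$. Then*
$$\int_{\mathbb R}\big(\bar f(W+i\theta)-\alpha_{\operatorname{sgn}\theta}\big)^2\,d\theta\leq C\mathcal E(f).$$

**Proof** For part 1, the one-dimensional trace inequality gives
$$\bar f(W+i\theta)^2\leq C\int_{W-1}^W\big(\bar f^{\,2}+(\partial_s\bar f)^2\big)(s+i\theta)\,ds.$$
Integrate over $\theta$, and use (13) together with $R^{-2}=\varepsilon/r_0^2$.

For part 2, we have $R=r_0L$. For each node $A$, let $\Omega_A$ be its tile with the discs of radius $R/2$ about the junctions removed. Let $f_A$ be the mean of $\bar f$ over $\Omega_A$. Up to translation and dilation by $L$, the sets $\Omega_A$ form a fixed finite family of connected Lipschitz domains. The Poincaré and trace inequalities give
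$$\frac1L\int_\Sigma(\bar f-f_A)^2\leq C\int_{\Omega_A}|\nabla\bar f|^2.\tag{14}$$
Here $\Sigma$ is either the part of an interface bordering $\Omega_A$, or an arc in the tile of radius $R$ about a junction. Using (14) on interfaces, we find
$$\sum_{A\sim B}(f_A-f_B)^2\leq C\mathcal E(f).\tag{15}$$

Root one side of $I$ at the node adjacent to $I$, and let $\alpha$ be the limit of $f$ on that side. For a node $B$ with a parent, let $d_B$ be the difference between $f_B$ and the value at the parent. Every node has at least three children. Follow a path down from $A$, choosing each child uniformly at random. Telescoping and the Cauchy–Schwarz inequality give
$$|f_A-\alpha|\leq\sum_{j\geq1}3^{-j/2}\Big(\sum_{B\text{ is }j\text{ generations below }A}d_B^2\Big)^{1/2}.$$
By Minkowski's inequality and (15), $\sum_A(f_A-\alpha)^2\leq C\mathcal E(f)$. Using (14) on the arcs of the spiral completes the proof. ∎

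### B.1. Proof of Lemma 3

**Proof** We express the speed through the energies of certain harmonic functions, and then bound these energies from below.

**1. Harmonic functions.** Each side of an interface is a connected graph of bounded degree. It is roughly isometric to a bounded-degree tree with at least three children per node. Rough isometries preserve transience (Lyons and Peres, 2016, Section 2.6), so the walk restricted to a side is transient.

The probability that $Y$ never crosses the interface is $\mathbb Ee^{-T}$, where $T$ is the total time that the restricted walk spends at sites next to the interface. Since $T$ is finite, this probability is positive. By periodicity and the strong Markov property, it is at least some $p=p(L)>0$ for all interfaces and all starting sites.

It follows that every interface is crossed only finitely often. Also, a given node at tree distance $j$ is visited with probability at most $(1-p)^j$.

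Root the tree at the starting node. Let $h_I(x)$ be the probability that the walk from $x$ eventually remains on the side of $I$ not containing the root. Then $\Delta h_I=0$, and $h_I$ tends to $1$ and to $0$ at infinity on the two sides of $I$.

**2. The speed.** Put $U=\sum_Ih_I^2$, and let $x$ lie at tree distance $n$ from the root. The interfaces separating $x$ from the root contribute at most $n$ to $U(x)$.

Among the other interfaces, consider those whose far node is at distance $j$ from $x$. Their far sides are disjoint, so their values $h_I(x)$ sum to at most one. Each of these values is at most $(1-p)^j$. Thus
$$0\leq U(x)\leq n+1/p.\tag{16}$$
Since every $h_I$ is harmonic,
$$\Delta U(x)=\Gamma(x),\qquad\text{where}\quad\Gamma(x)=\sum_I\sum_{y\sim x}\big(h_I(y)-h_I(x)\big)^2.$$

A change of root replaces some of the functions $h_I$ by $1-h_I$, which leaves $\Gamma$ unchanged. Hence $\Gamma$ is invariant under the group of automorphisms of $\mathbb U$ that project to translations in $ML\mathbb Z^2$. This group acts simply transitively on the lifts of any site, and of any interface, taken modulo $ML$.

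So $\Gamma$ is a function on $V/ML\mathbb Z^2$. Its sum over this torus is $2\sum_I\mathcal E(h_I)$, where $I$ runs over representatives of the $qM^2/2$ classes of interfaces. In particular these energies are finite, and the mean $\nu_L$ of $\Gamma$ satisfies
$$\nu_L\geq\frac q{L^2}\min_I\mathcal E(h_I).\tag{17}$$

There is a periodic function $\chi$ with $\Delta\chi=\Gamma-\nu_L$. Then $\Delta(U-\chi)=\nu_L$, and Dynkin's formula with (16) gives
$$\nu_L\,\mathbb E_x\sigma_n\leq n+1/p+2\|\chi\|_\infty.$$

**3. The energies.** Fix $I$ and write $h=h_I$. Consider the spiral at one endpoint of $I$, with $I$ along $\theta=0$. For $1\leq t\leq W$, the strip contains the semicircle of radius $t$ centered at the point $W$. This semicircle joins $W-it$ to $W+it$ and has length $\pi t$. By the Cauchy–Schwarz inequality,
$$\int_{\text{strip}}|\nabla\bar h|^2\geq\frac1\pi\int_1^W\big(\bar h(W+it)-\bar h(W-it)\big)^2\,\frac{dt}t.$$

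Write $|\bar h(W+it)-\bar h(W-it)|=1-r(t)$. Lemma 6 gives $\int_0^\infty r(t)^2dt\leq C\mathcal E(h)$. Since $(1-r)^2\geq1-2|r|$, the right side above is at least $\frac1\pi\log W-C\sqrt{\mathcal E(h)}$.

The spirals at the two endpoints of $I$ are disjoint, so (13) gives
$$\mathcal E(h)+C\sqrt{\mathcal E(h)}\geq\frac2\pi\log W.$$
Thus $\mathcal E(h)\geq(\frac2\pi-o(1))\log\log L$, and (17) completes the proof. ∎

## Appendix C. Proof of the Upper Bound in Theorem 1

**Proof** Put
$$\gamma_0=\frac{1-\delta}H,\qquad\kappa=\frac2\pi\gamma_0\log W.$$
By (4), we have $\kappa\to0$ and $\gamma_0=o(\kappa)$. We divide the walk into stages and construct a supermartingale along them.

**1. The stages.** A stage that starts within distance $R/2$ of a junction is a junction stage. It ends when the walk leaves the open disc of radius $R$ about that junction. Any other stage is a free stage. It ends when the walk leaves the open disc of radius $R/8$ about its starting site. Every stage ends at distance at least $R/4$ from all junctions.

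Consider a stage that starts at a site $x$ at distance at least $R/4$ from all junctions. Let $\tau$ be its duration, and $D$ the tree distance between its first and last nodes.

For any point $z$, the process $|Y_t-z|^2-4t$ is a martingale. This gives $\mathbb E_x\tau\geq cR^2$. It also bounds the mean exit time by $CR^2$ from every site in the disc, so the Markov property bounds the second moment:
$$\mathbb E_x\tau\geq cR^2,\qquad\mathbb E_x\tau^2\leq CR^4.\tag{18}$$

A free stage stays in a disc that contains no junction. The interfaces cut this disc along a bounded number of disjoint chords, so the pieces are arranged in a tree. Hence $D\leq C$ for a free stage, and the same bound holds for any part of such a stage.

For a stage at a junction $z_0$ of degree $m'$, put $y=\frac{m'}{2\pi}\log(R/|x-z_0|)$. For a free stage put $y=0$. By the first term of (4), the number $\beta=m'\gamma_0/(2\pi)$ is at most $(1-\delta)\pi/(2W)$. Equation (3) and part 1 of Lemma 2 now show that both kinds of stage satisfy
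$$\mathbb E_xe^{\gamma_0D}\leq1+\kappa y+C\gamma_0.\tag{19}$$

**2. A one-stage inequality.** We construct a function $G$, with $|G|\leq C$ at distance at least $R/4$ from the junctions, such that
$$\mathbb E_x\exp\big(\gamma_0D-\varepsilon\tau+\kappa G(Y_\tau)-\kappa G(x)\big)\leq1.\tag{20}$$

Suppose first that $\xi\leq L$, and take $G=0$. Here $\varepsilon R^2=r_0^2$, so (18) implies $\mathbb E_xe^{-\varepsilon\tau}\leq1-c$. By (19), the left side of (20) is at most
$$\mathbb E_xe^{-\varepsilon\tau}+\mathbb E_xe^{\gamma_0D}-1\leq1-c+o(1).$$

Suppose now that $\xi>L$, so that $R=r_0L$. On the undilated layout, let $g$ be a periodic solution of
$$\nabla^2g=q-\sum_{\text{junctions }z_0}\deg(z_0)\,\delta_{z_0},$$
where $\delta_{z_0}$ is the unit point mass. A solution exists because the right side has mean zero. Near a junction, $g+\frac{\deg(z_0)}{2\pi}\log|z-z_0|$ is smooth and has Laplacian $q$.

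Put $G(x)=g(x/L)$. In a free stage, apply Dynkin's formula to $G$. In a junction stage, apply it to the smooth part of $G$, and use $|Y_\tau-z_0|\geq R$ for the logarithmic part. In both cases,
$$\mathbb E_xG(Y_\tau)-G(x)\leq\frac q{L^2}\mathbb E_x\tau+\frac C{L^2}-y.\tag{21}$$

Let $\varepsilon'=q\kappa/((1-\delta)L^2)$. The second term of (4) gives $\varepsilon'\leq\varepsilon$. Put $F=\kappa G(Y_\tau)-\kappa G(x)-\varepsilon'\tau$. Since $\varepsilon'-q\kappa/L^2\geq\delta q\kappa/L^2$, Equations (18) and (21) give, for large $\ell$,
$$F\leq C\kappa,\qquad\mathbb E_xF^2\leq C\kappa^2,\qquad\mathbb E_xF\leq-\kappa y-c\kappa.$$
Using (19) and the inequality $e^F\leq1+F+F^2$ for $F\leq1$, we obtain
$$\mathbb E_xe^{\gamma_0D+F}\leq\mathbb E_xe^F+e^{C\kappa}\big(\mathbb E_xe^{\gamma_0D}-1\big)\leq1-c\kappa+C\kappa^2+C\gamma_0.$$
This is at most one for large $\ell$, which proves (20).

**3. Optional stopping.** Start the walk at an arbitrary site. Let stage $j$ end at time $\tau_j$ and have tree displacement $D_j$. By (20),
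$$Z_j=\exp\big(\gamma_0(D_1+\dots+D_j)-\varepsilon\tau_j+\kappa G(Y_{\tau_j})\big),\qquad j\geq1,$$
is a positive supermartingale. The first assertion of Lemma 2 gives $\mathbb EZ_1\leq C$.

Let $J$ be the first index with $\tau_J\geq\sigma_n$. Let $\tau'$ and $D'$ be the duration and tree displacement of the walk between $\sigma_n$ and $\tau_J$. Then $D_1+\dots+D_J\geq n-D'$.

Given the past at time $\sigma_n$, the mean of $\varepsilon\tau'$ is at most $C\varepsilon R^2\leq C$. The conditional mean of $\gamma_0D'$ is also at most $C$, because the first assertion of Lemma 2 holds from every site of the disc. Conditional Jensen's inequality now yields
$$C\geq\mathbb EZ_J\geq c\,e^{\gamma_0n}\,\mathbb E\big[e^{-\varepsilon\sigma_n}e^{-\gamma_0D'-\varepsilon\tau'}\big]\geq c\,e^{\gamma_0n}\,\mathbb Ee^{-\varepsilon\sigma_n}.$$
By Lemma 1, $\mathrm{Err}_n\leq Ce^{-\gamma_0n}$. ∎

## Appendix D. Proof of Theorem 2

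**Proof** Lift $x$ to a spiral at the junction, and measure the angle from $x$. We use the variational formula in (2).

**1. Upper bound.** Let $f$ be finitely supported with $\mathcal E_\varepsilon(f)=1$. For $1\leq t\leq W$, let $A(t)$ be the mean of $\bar f$ over the semicircle $\{|\zeta|=t,\ \operatorname{Re}\zeta\geq0\}$. The Cauchy–Schwarz inequality in polar coordinates and (13) give
$$|A(W)-A(1)|\leq\Big(\frac{\log W}\pi\Big)^{1/2}.$$
The number $A(1)$ is an average of values of $f$ at bounded graph distance from $x$. Hence $|f(x)-A(1)|\leq C$.

Apply the scale-invariant Poincaré and trace inequalities in the rectangle $[0,W]\times[-W,W]$. They show that $A(W)$ differs by at most $C$ from the mean of $\bar f$ over the side $\operatorname{Re}\zeta=W$. By Lemma 6, that mean is $O(W^{-1/2})$. Therefore
$$|f(x)|\leq\Big(\frac{\log W}\pi\Big)^{1/2}+C.$$

**2. Lower bound.** Put $\Phi=\frac12\log(1+|\zeta|^2)$. Define $f=(\log(W/2)-\Phi)_+$ at the sites of the spiral with $|z|\leq R$, and $f=0$ elsewhere. Then $f(x)=\log W-O(1)$.

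On the support of $f$ we have $|z|\leq\sqrt R$ and $|\theta|\leq W/2$, so the support contains at most $CRW$ sites. Since $\varepsilon\leq R^{-2}$, it follows that $\varepsilon\sum f^2=o(1)$.

Let $B$ consist of the support and its neighbors. Truncation does not increase increments, so
$$\mathcal E(f)\leq\frac12\sum_{z\in B}\sum_{z'\sim z}\big(\Phi(z')-\Phi(z)\big)^2.$$
For $j=1,2$, the derivatives of $\Phi$ of order $j$ in the coordinate $z$ are $O(|z|^{-j}(1+|\zeta|)^{-1})$. The sites with $|z|<2$ therefore contribute $O(1)$ in total.

The contribution of any other site equals the integral of $|\nabla\Phi|^2$ over the unit square centered there, up to an error $O(|z|^{-3}(1+|\theta|)^{-2})$. These errors have a bounded sum over the spiral. The squares are disjoint and lie in $\{\operatorname{Re}\zeta\geq0,\ |\zeta|\leq W\}$. Consequently,
$$\mathcal E(f)\leq\pi\int_0^W\frac{t^3}{(1+t^2)^2}\,dt+C\leq\pi\log W+C.$$
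By (2), $\hat v(x)\geq\frac1\pi\log W-C$. Since $\log W=\log\log\ell+o(1)$, the two bounds prove the theorem. ∎
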